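\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rbd}{rbd}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{MINIMAL FACES AND GENERALIZED MINKOWSKI SETS: A SHORT PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Mart\'{\i}nez-Legaz and Pintea characterized the lowest dimensional
faces of a closed convex set, as well as the sets that are the convex hull of
such faces. We prove both characterizations from the definitions, by choosing
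in a face a point with as few two-sided feasible directions as possible. The
same device gives their theorem on Pareto like sets. We also show by an example
that one of their criteria for Motzkin decomposability is not sufficient.
\end{abstract}

\section{Introduction}

By a classical theorem of Minkowski, a compact convex set in $\R^n$ is recovered
from its extreme points by taking convex combinations. The closed convex sets
with this property, called \emph{Minkowski sets}, were studied by
Mart\'{\i}nez-Legaz and Pintea \cite{MP16}; see Soltan \cite{So} for sets that
need not be closed. A closed convex set containing a line has no extreme points,
and in \cite{MP} its minimal faces take their place. This leads to the
\emph{generalized Minkowski sets}, considered further by Moldovan and Pintea
\cite{MoP}. The basic result of \cite{MP} is its Theorem~1, a list of six
equivalent descriptions of the lowest dimensional faces. It yields the
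characterization of generalized Minkowski sets by their slices
\cite[Theorem 17]{MP}. We give a simpler proof of these two theorems, with no
loss of generality.

The difficulty is to show that a lowest dimensional or minimal face is an affine
variety. In \cite{MP} this rests on the fact that relative boundary points lie
in proper faces, combined with a connectedness argument for lowest dimensional
faces. For minimal faces it is combined with the theorem that a closed convex
set other than a flat or a halfflat is the convex hull of its relative boundary.
A second route is to factor out the lineality and quote the existence of extreme
points in line-free closed convex sets \cite[Corollary 18.5.3]{R}, but that
result already contains the difficulty. A third one passes through the
description of the face generated by an arbitrary point, for which see
\cite[Proposition 2.4]{DR} and \cite[Proposition 2.2]{HKW}.

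Our proof of the two theorems needs none of these results. It uses no separation
theorem, no relative interiors or boundaries, and not even the closedness of
faces. We attach a subspace $L_x$ to each point $x$ and minimize $\dim L_x$ over
a face. This one choice deals with lowest dimensional, minimal and affine faces
at the same time.

The ingredients have a history. The space $L_x$ is the lineality of the cone of
feasible directions, which appears in D\'{\i}az Mill\'an and Roshchina
\cite{DR} and is related to the generated faces of Dubins \cite{Du}. Moving
along a line until one is blocked is the usual way of finding a vertex in linear
programming \cite[Theorem 2.6]{BT}; here $\dim L_x$ replaces the count of
independent active constraints. From \cite{MP} we keep the midpoint argument for
\eqref{inv} and the use of identity \eqref{add}.

Section~\ref{faces} treats minimal faces and Section~\ref{gM} generalized
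Minkowski sets. Section~\ref{pareto} applies the same method to Pareto like
sets, so that all four theorems of \cite{MP} are reproved. Section~\ref{motzkin},
which is independent of the others, contains a counterexample to
\cite[Proposition 13]{MP}. All references to \cite{MP} are to its arXiv version.

\section{Definitions and minimal faces}\label{faces}

In what follows $C\subseteq\R^n$ is a nonempty closed convex set. Its
\emph{recession cone} is the closed convex cone
$0^+C:=\{d\in\R^n: d+C\subseteq C\}$, and its \emph{lineality} is the subspace
\[
L:=\lin C=0^+C\cap(-0^+C).
\]
Thus $C+L=C$. One has the familiar implication
\begin{equation}\label{ray}
x+\R_+d\subseteq C\ \Longrightarrow\ d\in 0^+C,
\end{equation}
because, for $c\in C$, the points $(1-\frac1k)c+\frac1k(x+kd)$ of $C$ converge
to $c+d$.

A \emph{face} of $C$ is a nonempty convex set $F\subseteq C$ such that
$p,q\in F$ whenever $p,q\in C$ and $(1-t)p+tq\in F$ for some $t\in(0,1)$. It is
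\emph{minimal} if it contains no other face of $C$, and \emph{lowest
dimensional} if no face of $C$ has smaller dimension. We write $MF(C)$ for the
union of the minimal faces, and $\ext C$ for the set of extreme points, that is,
of points $x$ such that $\{x\}$ is a face.

\begin{theorem}[{\cite[Theorem 1 and Corollary 2]{MP}}]\label{main}
Let $U$ be any subspace with $U\oplus L=\R^n$. For a face $F$ of $C$, these
conditions are equivalent:
\begin{enumerate}
\item $F$ is lowest dimensional.
\item $F$ is an affine variety.
\item $F$ is a translate of $L$.
\item $F\cap U$ consists of one point.
\item $F\cap U$ consists of one point, which is extreme in $C\cap U$.
\item $F=e+L$ with $e\in\ext(C\cap U)$.
\item $F$ is minimal.
\end{enumerate}
\end{theorem}

\begin{corollary}[{\cite[Corollary 3]{MP}}]\label{MF}
If $U\oplus L=\R^n$, then
\[
MF(C)=\ext(C\cap U)+L.
\]
\end{corollary}

The proofs require one definition and one lemma.

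\begin{definition}
The space of \emph{two-sided feasible directions} at $x\in C$ is
\[
L_x:=\{d\in\R^n: x\pm\varepsilon d\in C\text{ for some }\varepsilon>0\}.
\]
\end{definition}

This is a subspace containing $L$. Indeed, it is stable under scalar multiples,
and $\varepsilon$ can always be decreased. If $x\pm\varepsilon d$ and
$x\pm\varepsilon d'$ lie in $C$, then so do the midpoints
$x\pm\frac\varepsilon2(d+d')$.

\begin{lemma}\label{step}
Let $x\in C$.
\begin{enumerate}
\item[(a)] If $0\neq d\in L_x$ and $y$ is an endpoint of the closed interval
$C\cap(x+\R d)$, then $y$ belongs to every face containing $x$, and
$L_y\subsetneq L_x$.
\item[(b)] If $L_x=L$, then $x+L$ is a face of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $x$ is not an endpoint, $x=(1-t)y+tz$ with $z\in C$ and $t\in(0,1)$.
This gives the first assertion. If $y\pm v\in C$, then
\[
x\pm(1-t)v=(1-t)(y\pm v)+tz\in C,
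\]
so $L_y\subseteq L_x$. Finally $d\notin L_y$, as $y$ is an endpoint.

(b) Let $(1-t)p+tq=x+l$ with $p,q\in C$, $t\in(0,1)$ and $l\in L$. The points
\[
x-t(q-p)=p-l,\qquad x+(1-t)(q-p)=q-l
\]
lie in $C$, so $q-p\in L_x=L$. The same equalities now give $p,q\in x+L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A point $g$ of a face $G$ is the midpoint of $g\pm l\in C$ for each $l\in L$.
Therefore
\begin{equation}\label{inv}
G+L=G,\quad\text{and hence}\quad G=(G\cap U)+L,\quad\text{for every face }G.
\end{equation}

Choose $x\in F$ with $\dim L_x$ least. If there were $d\in L_x\setminus L$, the
line $x+\R d$ would leave $C$, by \eqref{ray}. The interval $C\cap(x+\R d)$
would then have an endpoint, and Lemma~\ref{step}(a) would contradict the choice
of $x$. So $L_x=L$. By Lemma~\ref{step}(b) and \eqref{inv},
\[
x+L\ \text{ is a face of $C$ contained in $F$.}
\]

[1, 2 or 7 $\Longrightarrow$ 3] Under 1 we have $\dim F\le\dim L$, so
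$\aff F=x+L$. Under 2 we have $F-x\subseteq L_x=L$. In both cases $F=x+L$, and
under 7 this equality is immediate.

[3 $\Longrightarrow$ 4 $\Longrightarrow$ 5 $\Longrightarrow$ 6] The first
implication holds because $U\oplus L=\R^n$, the second because $F\cap U$ is a
face of $C\cap U$ by the definition of a face, and the third by \eqref{inv}.

[6 $\Longrightarrow$ 1, 2 and 7] Condition 2 is clear. By \eqref{inv} every face
contains a translate of $L$, so it can neither have smaller dimension than $F$
nor be a proper subset of $F$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{MF}]
The inclusion $\subseteq$ is [7 $\Longrightarrow$ 6]. If $e\in\ext(C\cap U)$,
then $L_e\cap U=\{0\}$. Since $L\subseteq L_e$ and $U\oplus L=\R^n$, this forces
$L_e=L$. Hence $e+L$ is a face by Lemma~\ref{step}(b), and it is minimal by
Theorem~\ref{main}.
\end{proof}

\section{Generalized Minkowski sets}\label{gM}

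We now read off the characterizations of the sets generated by their minimal
faces.

\begin{definition}[\cite{MP16,MP}]
One calls $C$ a \emph{Minkowski set} if $C=\conv\ext C$, and a \emph{generalized
Minkowski set} if $C=\conv MF(C)$.
\end{definition}

For any set $E\subseteq\R^n$ and any subspace $W$,
\begin{equation}\label{add}
\conv(E+W)=(\conv E)+W,
\end{equation}
since the right side is convex and
$\sum\lambda_ie_i+w=\sum\lambda_i(e_i+w)$ when $\sum\lambda_i=1$.

\begin{theorem}[{\cite[Theorem 17]{MP}}]\label{slice}
Let $U$ be any subspace with $U\oplus L=\R^n$, for instance $U=L^\perp$. The set
$C$ is generalized Minkowski exactly when $C\cap U$ is Minkowski.
\end{theorem}

\begin{proof}
Corollary~\ref{MF} with \eqref{add}, and \eqref{inv} with $G=C$, give
\[
\conv MF(C)=\bigl(\conv\ext(C\cap U)\bigr)+L,\qquad C=(C\cap U)+L.
\]
As $(A+L)\cap U=A$ for every $A\subseteq U$, these two sets coincide if and only
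if $\conv\ext(C\cap U)=C\cap U$.
\end{proof}

\begin{corollary}[{\cite[Theorem 19 and Corollary 20]{MP}}]
The set $C$ is generalized Minkowski exactly when $C=C_0+W$, where $C_0$ is a
Minkowski set and $W$ is a subspace of some supplement of $\aff C_0-\aff C_0$.
This supplement can be taken to be the orthogonal one.
\end{corollary}

\begin{proof}
For necessity, take $C_0=C\cap L^\perp$ and $W=L$, and use Theorem~\ref{slice}.
For sufficiency, note that each point of $C$ is uniquely of the form $c+w$ with
$c\in C_0$ and $w\in W$. Let $e\in\ext C_0$. If two such points satisfy
$(1-t)(c+w)+t(c'+w')\in e+W$ with $t\in(0,1)$, uniqueness gives
$(1-t)c+tc'=e$, so $c=c'=e$. Thus $e+W$ is a face of $C$. Being affine, it is
minimal by Theorem~\ref{main}. By \eqref{add},
$\conv MF(C)\supseteq\conv(\ext C_0+W)=C$.
\end{proof}

\section{Pareto like sets}\label{pareto}

The \emph{Pareto like set} of $C$ is
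\[
M(C):=\{x\in C:(x-0^+C)\cap C\subseteq x+0^+C\}.
\]
The next statement contains \cite[Theorem 24]{MP}, where $M(C)$ is assumed to
equal the relative boundary $\rbd C$. The proof given there relies on several
results of \cite{MP16}. Ours is a chord argument of the kind used for the
representation theorems of Minkowski and Klee \cite{Kl}, driven by
Lemma~\ref{step}.

\begin{theorem}
If $\dim(C\cap L^\perp)\geq2$ and $\rbd C\subseteq M(C)$, then $C$ is a
generalized Minkowski set.
\end{theorem}

\begin{proof}
Put $K:=0^+C$. Suppose the conclusion fails, and choose
$x\in C\setminus\conv MF(C)$ with $\dim L_x$ least. Then $L_x\neq L$, by
Lemma~\ref{step}(b) and Theorem~\ref{main}. Moreover,
\begin{equation}\label{cover}
L_x\subseteq K\cup(-K).
\end{equation}
Indeed, for $d\in L_x$ outside $K\cup(-K)$, the interval $C\cap(x+\R d)$ would be
bounded, by \eqref{ray}. Both of its endpoints would lie in $\conv MF(C)$, by
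Lemma~\ref{step}(a) and the choice of $x$, and then so would $x$.

Hence there is $d\in(L_x\cap K)\setminus L$. For small $\varepsilon>0$ the point
$x-\varepsilon d$ lies in $(x-K)\cap C$ but not in $x+K$. So $x\notin M(C)$, and
$x$ is a relative interior point of $C$. Consequently $L_x\supseteq C-C$, and
$\dim(L_x\cap L^\perp)\geq2$. The unit sphere $S$ of $L_x\cap L^\perp$ is
therefore connected. But the closed sets $S\cap K$ and $S\cap(-K)$ cover $S$ by
\eqref{cover}. They are disjoint because $K\cap(-K)=L$, and both are nonempty
because each is the negative of the other. This is a contradiction.
\end{proof}

\section{A remark on Motzkin decomposable sets}\label{motzkin}

The set $C$ is \emph{Motzkin decomposable} if it is the sum of a compact convex
set and a closed convex cone. Let $N_C(\R^n)$ be the set of vectors $x^*$ for
which $\langle x^*,\cdot\rangle$ attains its supremum $\sigma_C(x^*)$ over $C$.
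For a cone $K$, let $K^0$ be the set of vectors $x^*$ with
$\langle x^*,\cdot\rangle\le0$ on $K$. According to
\cite[Proposition 13]{MP}, Motzkin decomposability is equivalent to
\begin{equation}\label{normal}
N_C(\R^n)=(0^+C)^0.
\end{equation}
However, the set offered there as a compact component need not be bounded, and
\eqref{normal} is in fact not sufficient. This does not affect the theorems
above.

\begin{proposition}
In $\R^3$, let
\[
P:=\{(x,y,0):x^2\le y\},\qquad K:=\{(x,y,z):x^2\le yz,\ y\ge0,\ z\geq0\}.
\]
Then $C:=P+K$ is a closed convex set which satisfies \eqref{normal} and is not
Motzkin decomposable.
\end{proposition}

\begin{proof}
The set $P$ and the cone $K$ are closed and convex. If a sequence $p_k+q_k$ with
$p_k\in P$, $q_k\in K$ is bounded, then the last two coordinates of $p_k$ and
$q_k$ are bounded, being nonnegative. The defining inequalities bound the first
coordinates as well. Passing to subsequences, we see that $C$ is closed.

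Let $(a,b,c)\in K^0$. Since $(r,r^2,1)\in K$, we have $ar+br^2+c\le0$ for all
real $r$, so either $b<0$ or $a=b=0$. In both cases $ax+by+cz$ attains its
supremum over $P$, and this is also its supremum over $C$. As $K\subseteq0^+C$,
we get
\[
K^0\subseteq N_C(\R^3)\subseteq(0^+C)^0\subseteq K^0,
\]
which proves \eqref{normal}.

If $C$ were the sum of a compact set $C_0$ and a cone, then $\sigma_C$ would
agree, wherever finite, with the continuous function $\sigma_{C_0}$. Now
$(2s,-s^2,-1)\in K^0$ for all real $s$, since
$2sx\le2|s|\sqrt{yz}\le s^2y+z$ on $K$. Therefore
\[
\sigma_C(2s,-s^2,-1)=\sup_{r\in\R}\,(2sr-s^2r^2)=
\begin{cases}1&\text{if }s\neq0,\\ 0&\text{if }s=0,\end{cases}
\]
which is finite and discontinuous in $s$.
\end{proof}

\end{document}
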